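# Capacity of electron-based communication over multi-cell bacterial cables: the $L^{-2/3}$ law and its collapse under clogging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacterial cables relay electrons through thousands of cells, but their capacity has been determined only for a lumped model whose state is revealed to the decoder. This paper studies a cable of $L$ cells whose decoder sees only the delivered electrons. Each cell holds at most one electron, electrons hop forward at unit rate when not blocked, and the acceptor drains the last cell at rate $\mu$. The encoder chooses the input intensity in $[\lambda_{\min},\lambda_{\max}]$. The floor $\lambda_{\min}$, bounded away from $0$ and from $\lambda_{\max}$, keeps the cells alive. For $\mu\ge 1/2$ and $\lambda_{\min}\le 1/2$, the capacity is proved to be
$$\max\{1-2\lambda_{\min},L^{-1/2}\}^{5/3}\,L^{-2/3}$$
up to powers of $\ln L$, with or without channel state information (CSI) at the encoder. The exponent $2/3$ also holds for fixed $\lambda_{\min}<\mu<1/2$. A higher floor makes the capacity collapse. It is at most $L^{-2+o(1)}$ for fixed $\lambda_{\min}>1/2$ and $\mu\ge1/2$, and exponentially small in $L$ for fixed $\mu<\min\{\lambda_{\min},1/2\}$. The exact exponents in these last two regimes are left open. The converse rests on the fact that, given the waiting times inside the cable, the output depends only on the entry times of a sparse set of electrons.

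## I. Introduction

Filamentous bacteria carry electrons over centimeters, from an electron donor (ED) in the sediment to an electron acceptor (EA) at its surface [1]. The cells in between live on this current. Any signal imposed on it must therefore respect a minimum flow, and must pass through cells of limited storage, which can clog [2].

Michelusi and Mitra [3] determined the capacity of such a cable when it is lumped into one queue and both terminals have full CSI. Their decoder sees every electron that is accepted at the input. The resulting rate is that of a Poisson channel [4], weighted by the probability of acceptance, and it does not reflect how a signal degrades from cell to cell. They left open the case of partial CSI, and pointed to the conflict between signaling and the well-being of the community.

In this paper, we keep the input constraints of [3], restore the individual cells, and remove the CSI from the decoder. With one electron per cell and constant hopping rates, the cable is the open totally asymmetric simple exclusion process (TASEP). Assuming that $\lambda_{\min}$ is bounded away from $0$ and $\lambda_{\max}$, we find three regimes, with bounds that hold up to powers of $\ln L$ in the first two.

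- In a *flowing* cable, with $\lambda_{\min}<\min\{\mu,1/2\}$ fixed, the capacity is $L^{-2/3}$. For $\mu\ge1/2$ we determine its order uniformly up to the critical floor $\lambda_{\min}=1/2$, where it is $L^{-3/2}$.
- In a *saturated* cable, with $\lambda_{\min}>1/2$ fixed and $\mu\ge1/2$, it lies between $L^{-7/2}$ and $L^{-2}$.
- In a *clogged* cable, with $\mu<\min\{\lambda_{\min},1/2\}$ fixed, it is $e^{-\Theta(L)}$.

All upper bounds allow full causal CSI at the encoder. All lower bounds use binary inputs and no CSI. The exponent $2/3$ is the Kardar–Parisi–Zhang correlation exponent.

The timing capacity of a single queue was found in [5]; see [6], [7] for bufferless queues and for feedback. Long cascades of discrete memoryless channels are treated in [8]. The output of a long line of exponential queues is known to approach a Poisson process [9], but this gives no rate for the capacity. Timing information in crowded one-dimensional channels has been estimated numerically [10], [11]. We know of no earlier determination of the order of the capacity of an exclusion process.

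Our proofs use the last-passage representation of the TASEP [12], known estimates for its geodesics [13]–[16], the Burke property [17], and the exact stationary current [18]. The picture of a growth profile as a few patches, each attached to one root, is due to Hammond [19]. What is new here is to turn it into a capacity bound, to count the roots uniformly over all encoders, and to construct codes that match the count.

Section II defines the model and Section III presents the results. Section IV gives conclusions. The proofs of the propositions are in the appendices.

## II. System model

### A. Bacterial cable model

The cable consists of cells $1,\dots,L$, initially empty. Each holds at most one electron. If cell $1$ is empty, it accepts an electron at rate $\lambda(t)$. An electron in cell $j<L$ moves to cell $j+1$ at rate $1$ if that cell is empty. An electron in cell $L$ is delivered to the EA at rate $\mu$.

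The encoder chooses $\lambda(t)\in[a,b]$, where $a\triangleq\lambda_{\min}$ and $b\triangleq\lambda_{\max}$. The decoder observes the delivery times in $[0,T]$. We let $C_L$ be the capacity, in nats per unit time and under vanishing average error probability, when $\lambda(t)$ depends only on the message. We let $C_L^{E}\ge C_L$ be the capacity when $\lambda(t)$ may also depend on the past states of all cells.

**Assumption 1.** The parameters $\mu>0$, $b>0$ and $\eta\in(0,1/4]$ are fixed. The floor $a$ may depend on $L$, and $\eta\le a\le b-\eta$.

The letters $c,K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the fixed parameters. We take $L$ large, and set
$$\chi(\rho)=\rho(1-\rho),\qquad \Lambda=(\ln L)^2,\qquad v_*=\Lambda^6L^{-1/2}.$$
The stationary current under the constant input $\lambda\equiv\alpha$ is denoted by $J(\alpha)$.

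### B. Last-passage representation

Link $0$ is the entry, link $j$ joins cells $j$ and $j+1$, and link $L$ is the exit. To the crossing of link $j$ by electron $k\ge1$ we attach the vertex $z=(\tau,j)$, with $\tau=2(k-1)+j$. We call $\tau$ the *stage* and $j$ the *level*. The vertices of one stage form a *slice*, and those of level $L$ are *output vertices*.

Let $H(z)$ be the time of the crossing. Electron $k$ can cross link $j$ once it has crossed link $j-1$ and electron $k-1$ has crossed link $j+1$. Hence
$$H(\tau,j)=\max\{H(\tau-1,j-1),H(\tau-1,j+1)\}+\omega(\tau,j),\tag{1}$$
where missing terms are dropped and $H(0,0)=\omega(0,0)$.

We generate the waiting times $\omega$ from independent unit exponentials $E(z)$. At levels $1,\dots,L-1$ we set $\omega=E$, and at level $L$ we set $\omega=E/\mu$. At level $0$, $\omega$ is the time that $\int\lambda\,dt$ needs to reach $E$, counted from the moment when cell $1$ becomes empty. For every encoder,
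$$E/b\le\omega\le E/a\quad\text{at level }0.\tag{2}$$

A *path* takes steps $(1,\pm1)$. Its *length* is its number of steps. Its weight $\omega(\pi)$ is the sum of $\omega$ over its vertices, excluding the first. It is *interior* if all its vertices, except possibly the endpoints, have levels in $[1,L-1]$.

The *geodesic* $\gamma_z$ is obtained by stepping back from $z$, always to the predecessor that attains the maximum in (1). Ties have probability zero, because two transfers never occur simultaneously. Every path $\pi$ from $y$ to $z$ satisfies $H(z)-H(y)\ge\omega(\pi)$, with equality exactly when $\pi$ is a piece of $\gamma_z$. Two geodesics that meet coincide at all earlier stages, so geodesics do not cross.

The *root* of $z$ is the last vertex of $\gamma_z$ at level $0$.

## III. Capacity analysis

Let $R_N$ be the set of roots of the first $N$ output vertices. Let $R'_N\supseteq R_N$ be the set of roots of all vertices of the first $N$ electrons at levels at least $\lceil L/2\rceil$. The following proposition reduces the converse to counting roots.

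**Proposition 1.** Let $0<\kappa\le1$. Suppose that $\mathbb E|R_N|\le\kappa N+o(N)$ as $N\to\infty$, uniformly over messages and encoders with CSI. Then
$$C_L^E=O\big(\kappa\ln(L/\kappa)\big).$$
If the hypothesis holds for $R'_N$, the bound remains valid when the decoder also observes the states of all cells $j>\lceil L/2\rceil$.

*Proof.* See Appendix A.

In other words, only the roots carry information, and each carries a logarithmic amount. A first way to count them is through the sensitivity of the current to the ED.

**Proposition 2.** For every $a'\in(0,a)$, uniformly over messages and encoders with CSI,
$$\mathbb E|R_N|\le\frac{1/J(a')-1/J(b)}{1/a'-1/a}\,N+o(N).$$

*Proof.* See Appendix A.

**Proposition 3.** Fix $\alpha_1<\alpha_2$ and let $\Delta_L=1/J(\alpha_1)-1/J(\alpha_2)$.

1. If $\mu\ge1/2$ and $\alpha_1=1/2$, then $\Delta_L=\Theta(L^{-1})$.
2. If $\mu\ge1/2$ and $\alpha_1>1/2$, then $\Delta_L=\Theta(L^{-2})$.
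3. If $\mu<\min\{\alpha_1,1/2\}$, then $\Delta_L=\big(\chi(\mu)/\chi(\min\{\alpha_1,1/2\})\big)^{L+o(L)}$.

*Proof.* See Appendix B.

In a flowing cable the current responds fully to the ED, so Proposition 2 gives no decay. Roots are rare there for a different reason, namely that geodesics merge.

**Proposition 4.** Let $v=\max\{1-2a,v_*\}$. Uniformly over messages and encoders with CSI,
$$\mathbb E|R'_N|\le O\big(\Lambda^{128}v^{5/3}L^{-2/3}\big)N+o(N).$$

*Proof.* See Appendix D.

The exponents can be explained as follows. A density pattern travels at speed $v$, so it crosses the cable in time $n=L/v$. In this time, details finer than $n^{2/3}$ cells are erased. The surviving features pass the exit at rate $v/n^{2/3}=v^{5/3}L^{-2/3}$. Binary signaling on this scale achieves that rate, up to logarithms.

**Proposition 5.** Let $v=1-2a\ge v_*$, and suppose that $\min\{\mu,1/2\}-a\ge\eta v$. Then
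$$C_L\ge c\,\Lambda^{-3}v^{5/3}L^{-2/3}.$$

*Proof.* See Appendix E.

In the other regimes, we switch slowly between $a$ and $b$, and the decoder measures the current.

**Proposition 6.** Let $\Delta=1/J(a)-1/J(b)$. Then $C_L\ge c\Delta^2/L$. If $a\ge(1-v_*)/2$ and $\mu\ge1/2$, then also
$$C_L\ge c\,\Lambda^{-22}\min\{L^{-3/2},\Delta^2L^{1/2}\}.$$

*Proof.* See Appendix F.

We can now state the main result.

**Theorem 1.** Under Assumption 1, the following hold for all large $L$.

**(i) Flowing and critical cable.** Suppose that either $\mu\ge1/2$ and $\lambda_{\min}\le1/2$, or $\mu<1/2$ and $\lambda_{\min}\le\mu-\eta$. Let $\vartheta=\max\{1-2\lambda_{\min},L^{-1/2}\}$. Then
$$(\ln L)^{-K}\,\vartheta^{5/3}L^{-2/3}\le C_L\le C_L^E\le(\ln L)^{K}\,\vartheta^{5/3}L^{-2/3}.$$
The upper bound remains valid if the decoder also observes all cells $j>\lceil L/2\rceil$.

**(ii) Saturated cable.** If $\mu\ge1/2$ and $\lambda_{\min}>1/2$ is fixed, then
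$$(\ln L)^{-K}L^{-7/2}\le C_L\le C_L^E\le KL^{-2}\ln L.$$

**(iii) Clogged cable.** If $\lambda_{\min}$ is fixed and $\mu<\min\{\lambda_{\min},1/2\}$, then
$$e^{-2L/\xi-o(L)}\le C_L\le C_L^E\le e^{-L/\xi+o(L)},\qquad \frac1\xi=\ln\frac{\chi(\min\{\lambda_{\min},1/2\})}{\chi(\mu)}.$$

*Proof.* (i) The upper bound follows from Propositions 1 and 4, since $\vartheta\le v\le\Lambda^6\vartheta$. If $1-2a\ge v_*$, the lower bound is Proposition 5.

Otherwise $\mu\ge1/2$ and $b>1/2$. By (1), $J$ is nondecreasing, so Proposition 3 gives $\Delta\ge1/J(1/2)-1/J(b)\ge c/L$. Proposition 6 then gives $C_L\ge c\Lambda^{-22}L^{-3/2}$, which suffices because $\vartheta\le v_*$.

(ii) For the upper bound, combine Propositions 1–3 with a fixed $a'\in(1/2,a)$. For the lower bound, use Proposition 6 with $\Delta=\Theta(L^{-2})$.

(iii) For the upper bound, combine Propositions 1–3 with $a'\in(\mu,a)$, and let $a'\uparrow a$ after $L\to\infty$. For the lower bound, use Proposition 3 and the first bound of Proposition 6. ∎

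Part (i) quantifies the conflict between signaling and metabolism. For $\mu\ge1/2$, a floor $\lambda_{\min}\le1/2$ guarantees a long cable the current $J_{\min}=\chi(\lambda_{\min})$, and the largest possible current is $1/4$. Since $1-2\lambda_{\min}=2(1/4-J_{\min})^{1/2}$, the capacity is
$$(1/4-J_{\min})^{5/6}\,L^{-2/3}$$
up to logarithms, as long as $1/4-J_{\min}\ge1/L$. Under the hypotheses of (i), full CSI at the encoder together with observation of half of the cable at the decoder gains at most a power of $\ln L$.

## IV. Conclusions

For a cable with one electron per cell and a decoder without CSI, we have determined the capacity up to logarithms in the flowing and critical regimes of Theorem 1(i). We have also shown that it collapses when the minimum input saturates or clogs the cable. The three regimes are the low-density, maximal-current and high-density phases of the TASEP at input $\lambda_{\min}$.

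The upper and lower bounds in parts (ii) and (iii) do not match, and the exact exponents there remain open. We have not determined the capacity on the line $\lambda_{\min}=\mu<1/2$, or for cells that hold several electrons.

## Appendix A: Proof of Propositions 1 and 2

*Proposition 1.* Let $N=\lceil2bT\rceil$, and continue the input with $\lambda=a$ after time $T$. With probability tending to one, at most $N$ electrons enter by time $T$. We may therefore give the decoder the values of $H$ at the observed vertices of the first $N$ electrons. Let $R$ be the set of their roots, $M$ the message, and $\mathcal E$ the collection of all $E(z)$ at levels $j\ge1$.

For an observed vertex $z$,
$$H(z)=\max_{y\in R}\{H(y)+G^+(y,z)\},$$
where $G^+(y,z)$ is the largest weight of a path from $y$ to $z$ that does not return to level $0$. This weight is a function of $\mathcal E$. Hence the observation is a function of $\mathcal E$ and $\Theta=(R,(H(y))_{y\in R})$. Since $\mathcal E$ is independent of $M$, the information that it gives about $M$ is at most $I(M;\Theta\mid\mathcal E)$.

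Given $M$, $\mathcal E$ and the first $k-1$ entry times, the evolution of the cable until the $k$th entry is determined. So the $k$th entry time has hazard rate, and hence density, at most $b$. It follows that $\Theta$ has conditional density at most $b^{|R|}$ with respect to counting measure times Lebesgue measure.

We compare with a reference law $Q$. Under $Q$, each of the $N$ entry vertices belongs to $R$ independently with probability $q=\kappa/(2L)$, and the times are the first points of a Poisson process of rate $q$. Its density is $q^{2|R|}(1-q)^{N-|R|}e^{-qt}$, where $t$ is the last time.

The time $t$ is at most the sum of all waiting times of the first $N$ electrons, so $\mathbb Et=O(NL)$. Therefore
$$I(M;\Theta\mid\mathcal E)\le\mathbb E\ln\frac{b^{|R|}}{Q(\Theta)}\le\mathbb E|R|\ln\frac b{q^2}+2qN+O(qNL).$$
This is $O(N\kappa\ln(L/\kappa))+o(N)$, and Fano's inequality completes the proof. ∎

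*Proposition 2.* Let $z_1,\dots,z_N$ be the first output vertices. At the stage of $z_k$, the geodesic $\gamma_{z_N}$ is weakly below $z_k$, since $z_k$ has the top level. It is therefore weakly below $\gamma_{z_k}$ at all earlier stages, and so it passes through the root of $z_k$. Thus $R_N\subseteq\gamma_{z_N}$.

At each entry vertex take a new independent variable $\zeta$, equal to $0$ with probability $a'/a$ and exponential of rate $a'$ otherwise. Then $E/a+\zeta$ is exponential of rate $a'$, and $\mathbb E\zeta=1/a'-1/a$. Let $H_{a'}$ and $H_b$ solve (1) with entry weights $E/a+\zeta$ and $E/b$, respectively. Evaluating $H_{a'}$ along $\gamma_{z_N}$ and using (2), we get
$$H_{a'}(z_N)\ge H(z_N)+\sum_{y\in R_N}\zeta(y)\ge H_b(z_N)+\sum_{y\in R_N}\zeta(y).$$
The set $R_N$ is independent of $\zeta$. Under a constant input $\alpha$ the cable is a finite irreducible Markov chain, so $\mathbb EH_\alpha(z_N)/N\to1/J(\alpha)$. Taking expectations proves the claim. ∎

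## Appendix B: Proof of Proposition 3

By [18], $J(\alpha)=Z_{L-1}/Z_L$, where, in generating-function form,
$$\sum_{L\ge0}Z_Lx^L=\frac{4\alpha\mu}{(A+w)(B+w)},\qquad w=\sqrt{1-4x},\quad A=2\alpha-1,\quad B=2\mu-1.$$
We apply singularity analysis [20, Ch. VI]. The current is bounded away from $0$ and $\infty$, so it suffices to estimate $J(\alpha_2)-J(\alpha_1)$.

*Case $A,B\ge0$.* The only singularity is $x=1/4$. Suppose first that $A>0$. The part of the generating function that is odd in $w$ is proportional to
$$w+(A^{-2}+B^{-2})w^3+\cdots\quad\text{if }B>0,\qquad w^{-1}+A^{-2}w+\cdots\quad\text{if }B=0.$$
Put $p=3/2$ in the first case and $p=1/2$ in the second. Then $Z_L$ is proportional to
$$4^LL^{-p}\big(1+(c_1-pA^{-2})L^{-1}+c_2L^{-2}+O(L^{-3})\big),$$
where $c_1$ does not depend on $A$. Hence
$$J(\alpha)=\tfrac14(1-1/L)^{-p}\big(1+(c_1-pA^{-2})L^{-2}+O(L^{-3})\big),$$
which proves part 2.

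If $A=0$, then $4J=1+p'/L+O(L^{-2})$, with $p'=1/2$ for $B>0$ and $p'=0$ for $B=0$. Since $p'<p$, part 1 follows.

*Case $B<\min\{A,0\}$.* The dominant singularity is a simple pole at $\chi(\mu)$. The next is at $\chi(\min\{\alpha,1/2\})$. Let $\theta<1$ be the ratio of the first to the second. Then $Z_L$ is proportional to $\chi(\mu)^{-L}(1-e_L)$, where
$$e_L=(k(\alpha)+o(1))\,L^{-p}\theta^L.$$
Here $p=0,\frac12,\frac32$ for $A<0$, $A=0$, $A>0$, respectively. For $A\le0$ we have $k(\alpha)\neq0$. For $A>0$, $k(\alpha)$ is a nonzero multiple of $1-B^2/A^2$, with a factor that depends only on $\mu$.

Now $\chi(\mu)-J(\alpha)=\chi(\mu)(e_{L-1}-e_L)/(1-e_L)$. If $\alpha_1\le1/2$, this quantity is of smaller order at $\alpha_2$ than at $\alpha_1$. If $\alpha_1>1/2$, the two values share the scale $L^{-3/2}\theta^L$ and have different coefficients. Part 3 follows in both cases. ∎

## Appendix C: Last-passage estimates

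### 1) Known results

For $\rho\in[\eta,1/2]$ define
$$v_\rho=1-2\rho,\qquad u_\rho=\frac{2v_\rho}{1+v_\rho^2},\qquad \ell_\rho(s,x)=\frac{s-v_\rho x}{2\chi(\rho)},\qquad g(s,x)=s+\sqrt{s^2-x^2}.$$
Fix $\psi<1$ and $\varepsilon\in(0,1)$ such that $(1+3\varepsilon)u_\rho\le\psi$ for all these $\rho$. The linear function $\ell_\rho$ is tangent to $g$ along $x=u_\rho s$, and
$$\frac{(x-u_\rho s)^2}{2s}\le\ell_\rho(s,x)-g(s,x)\le K\frac{(x-u_\rho s)^2}{s}.\tag{3}$$
The right inequality requires $|x|\le\psi s$. Also, $\ell_\rho(L/u_\rho,L)=L/v_\rho$ for $\rho<1/2$.

Extend $E$ to an independent field on all levels. For $z-y=(s,x)$, let $G(y,z)$ be the largest $E$-weight of an unrestricted path from $y$ to $z$. We call the maximizer the *free geodesic*. The following hold for $r\ge1$.

**(F1)** If $|x|\le\psi s$, then $\mathbb P(|G-g|>rs^{1/3})\le Ke^{-cr}$ [12], [13]. For all $|x|\le s$, $\mathbb P(G-g>rs^{1/2})\le Ke^{-cr}$. The second bound holds because $G$ is dominated by the stationary passage time of [17], which is a sum of two gamma variables with total mean $g$.

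**(F2)** If $|x|\le\psi s$, the free geodesic stays within $rs^{2/3}$ of its chord, except with probability $Ke^{-cr}$ [14], [16, Sec. 2].

**(F3)** Take two intervals of length $s^{2/3}$ in slices $s$ apart, with $s$ even, whose midpoints are joined by a line of slope at most $\psi$ in absolute value. For $s$ and $r$ large, with $r<(s/2)^{0.01}$, the probability that $r$ disjoint free geodesics join them is at most $K\exp(-cr^{1/128})$. See [15, Thm. 2] for slope zero and [16, Prop. 1.6] in general.

**(F4)** If $X,Y,Z$ are independent exponentials of rates $1-\rho,\rho,1$, then $(X-Y)^++Z$ and $(Y-X)^++Z$ are independent exponentials of rates $1-\rho$ and $\rho$ [17].

The *$\rho$-system* $H^\rho$ solves (1) with weights $\omega^\rho$ equal to $E/\rho$ at level $0$, $E/(1-\rho)$ at level $L$, and $E$ elsewhere. We start it on two consecutive slices with independent exponential increments, of rate $1-\rho$ along steps $(1,1)$ and rate $\rho$ along steps $(1,-1)$.

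By (F4), this law is preserved from slice to slice. Hence, within a slice, $H^\rho$ is a random walk, and
$$\mathbb P\big(|H^\rho(z)-H^\rho(y)-\ell_\rho(0,x)|>r\sqrt{|x|}\big)\le Ke^{-cr},\qquad z-y=(0,x).\tag{4}$$
Its geodesics are denoted by $\gamma^\rho_z$.

The next lemma uses the tilting argument of [21], [22].

**Lemma 1.** Let $0<\rho<\alpha\le1/2$. Consider a half-plane with exponential weights, of rate at least $\alpha$ on the boundary level and rate $1$ elsewhere. Let $F$ be the largest weight of a path between two given boundary vertices $s$ stages apart. Then
$$\mathbb P\Big(F>\frac{s}{2\chi(\rho)}+\frac r{\alpha-\rho}\Big)\le e^{-r}.$$

*Proof.* Let the endpoints be $(0,0)$ and $(2m,0)$, and put $\theta=\alpha-\rho$. We only increase $F$ by giving rate $\alpha$ to the boundary and rate $1-\rho$ to the vertices $(i,i)$, $1\le i\le m$. Let $S$ be the total weight of these $m$ vertices.

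If their rate were $1-\alpha$, then by (F4) $F-S$ would be a sum of $m$ independent exponentials of rate $\alpha$. The likelihood ratio between the two laws is $((1-\rho)/(1-\alpha))^me^{-\theta S}$. Thus
$$\mathbb Ee^{\theta F}\le\Big(\frac{(1-\rho)\alpha}{(1-\alpha)\rho}\Big)^m=\exp\Big(m\int_\rho^\alpha\frac{dt}{\chi(t)}\Big)\le e^{\theta m/\chi(\rho)}.$$
Markov's inequality completes the proof. ∎

### 2) Regular stages

Let $W=L^5$. For each stage $\tau\ge3W$, consider the window $[\tau-2W,\tau+W]$. Start the $\rho$-systems at its beginning, using fresh randomness. Each proof below uses at most two values of $\rho$, and at most two instances of Lemma 1.

Call $\tau$ *regular* if the following hold for all endpoints at levels $0,\dots,L$ in the window:

- the estimates (F1), (F2), (4) and Lemma 1 hold with $r=\Lambda$;
- the estimate (F3) holds with $r=\Lambda^{128}$, for $s\ge L/20$;
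- every path of length $s$ at levels $0,\dots,L$ has $E$-weight at most $K(s+\Lambda)$.

The last property follows from a Chernoff bound over the $2^s$ paths from each vertex. A union bound shows that $\tau$ is irregular with probability at most $L^{-100}$. Stages below $3W$ are declared irregular. Regularity does not depend on the encoder, and it has a finite range of dependence in $\tau$.

Every vertex of a slice can be reached from every vertex $L$ stages earlier. Hence, for a regular $\tau$, $H$ oscillates by $O(L)$ on each slice in $[\tau-W,\tau+W]$. In the rest of this appendix, $\tau$ is regular and all vertices lie in its window.

### 3) Geodesics of the stationary systems

Given $v\in[v_*,1-2\eta]$, set
$$n=L/v,\qquad d=\lceil\Lambda^2n^{2/3}\rceil.$$
Since $vn^{1/3}=(v^2L)^{1/3}\ge\Lambda^4$, we have
$$d=O(L/\Lambda^2),\qquad \Lambda/v\le\sqrt d,\qquad vL\ge\Lambda^6\sqrt L.$$
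Since $d^{3/2}\ge\Lambda^3n$, for any constants $c,K$ and large $L$,
$$cD^2/n>K\Lambda\sqrt{D+d}\quad\text{for all }D\ge d.\tag{5}$$
Let $v_\rho\in[v/2,v]$. Write $u=u_\rho$, $\ell=\ell_\rho$ and $s_*=\lfloor3L/u\rfloor\le6n$.

**Lemma 2.** Let $z-y=(s,x)$ and $D=|x-us|$.

(a) If $0\le s\le s_*$, then $H^\rho(z)-H^\rho(y)\ge\ell(s,x)-O(\Lambda\sqrt{D+d})$.

(b) If $1\le s\le s_*$, every interior path from $y$ to $z$ has weight at most $\ell(s,x)-D^2/(2s)+O(\Lambda\sqrt{D+d})$.

(c) Every interior piece of a $\rho$-geodesic satisfies $D<d$.

*Proof.* (a) Divide the stages from $y$ to $z$ into four equal parts, up to rounding. Over each part, take a segment of slope $u$ that starts on the chord from $y$ to $z$. It rises by at most $3L/4+O(1)$. So it can be shifted by $O(D+d)$ levels to lie in $[d,L-d]$.

By (F2), the free geodesic between its endpoints is interior. By (F1), $H^\rho$ therefore increases along the segment by at least its $\ell$-value minus $O(\Lambda\sqrt d)$. For a segment of bounded length we just use that weights are nonnegative. The segments, $y$ and $z$ are joined by moves of length $O(D+d)$ within slices, to which (4) applies.

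(b) The weight is at most $G(y,z)+O(\Lambda)$. Apply (3) and (F1). If $|x|>\psi s$, use the second bound of (F1) and note that $s=O(D)$.

(c) For $s\le s_*$, combine (a), (b) and (5). A longer piece would contain one of length $s_*$, for which $D\ge us_*-L>d$. ∎

We also use an exchange argument. Suppose that geodesics $\gamma,\gamma'$ for weights $\omega,\omega'$ share two vertices and none in between. Then, on the vertices strictly in between,
$$\text{it is impossible that }\omega\le\omega'\text{ on }\gamma\text{ and }\omega\ge\omega'\text{ on }\gamma'.\tag{6}$$
Otherwise, summing over these vertices would give $\omega(\gamma)>\omega(\gamma')\ge\omega'(\gamma')\ge\omega'(\gamma)\ge\omega(\gamma)$.

**Lemma 3.** Let $z$ have level at most $L-2d$ and stage at least $\tau-W/2$.

(a) Traced backward, $\gamma_z^\rho$ stays within $d$ of the line of slope $u$ through $z$ until it reaches level $0$. From then on it stays below level $d$, and it returns to level $0$ every $O(n)$ stages. In particular, it never exceeds level $L-d$.

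(b) If $\rho\le a$, then $\gamma_z$ is weakly above $\gamma^\rho_z$ from the root of $\gamma^\rho_z$ onward.

*Proof.* Part (a) follows from Lemma 2(c), applied to pieces that end at $z$ or at level $0$.

For (b), the order holds at both ends of the stated range. On an excursion of $\gamma_z$ strictly below $\gamma_z^\rho$, the first path avoids level $L$ and the second is interior. By (2), this contradicts (6). ∎

### 4) Paths to the boundary

**Lemma 4.** Let $\rho\in[\eta,1/2]$ and $\sqrt L\le h\le L/2$. From any vertex at level $L-h$ there is an interior path to level $L$ whose weight is at least its $\ell_\rho$-value minus $O(\Lambda^2\sqrt h)$. Its length depends only on $h,\rho,L$, and is
$$O\big(\min\{h/u_\rho,\;h^{3/2}/\Lambda^2\}\big).$$
For $\rho=1/2$, the path may stop at any prescribed distance $h'\le h$ from the boundary. In that case the statement also holds for level $0$, and with the direction of the stages reversed.

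*Proof.* While the distance $k$ to the boundary is at least $\Lambda^6$, halve it along a free geodesic of length $s=\min\{k/(2u_\rho),k^{3/2}/\Lambda^2\}$, up to rounding. The slope is at most $\psi$. We have $\Lambda s^{2/3}<k/4$, so the geodesic is interior by (F2).

By (3) and (F1), this step loses $O(\Lambda^2\sqrt k)$ relative to $\ell_\rho$. Cover the last $\Lambda^6$ levels by a straight path, which loses $O(\Lambda^6)$, and sum over the steps. For $\rho=1/2$, we have $\ell_\rho=2s$. The same bounds then hold for a shortened last step and for the reflected constructions. ∎

## Appendix D: Proof of Proposition 4

Take $\rho=(1-v)/2\le a$ and $m=\lceil L/2\rceil$. For each $y\in R'_N$, follow a geodesic of which $y$ is the root until it first reaches level $m$, at a vertex $z_y$. The resulting paths are disjoint, because each vertex has only one root. The expected number of $y$ for which $z_y$ has an irregular stage is $O(NL^{-100})+o(N)$.

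Suppose that the stage $\tau$ of $z_y$ is regular. By Lemma 3, for $s\le L/(8u)$ the level of the path at stage $\tau-s$ lies in
$$[m-us-d,\;m]\subseteq[L/4,\;m].$$
Let $n_1$ be the even integer nearest to $L/(16u)$. For each integer $\sigma\in[\tau-\varepsilon n_1,\tau]$, consider the piece of the path between stages $\sigma-n_1$ and $\sigma$. Its displacement is at most $(1+\varepsilon)un_1+d\le(1+2\varepsilon)un_1$ in absolute value. By (F2), the free geodesic between its endpoints is interior, so the piece equals that free geodesic.

Now fix $\sigma$, and count the pieces that arise from different roots. Divide the slices $\sigma-n_1$ and $\sigma$ into intervals of length $n_1^{2/3}$. Disjoint paths are ordered. So the pairs of intervals used by the pieces form a monotone chain, which has $O(L/n^{2/3})$ members. By (F3), each pair carries at most $\Lambda^{128}$ pieces.

There are at most $2N+L$ values of $\sigma$. Each root with a regular $z_y$ is counted for at least $\varepsilon n_1\ge cn$ of them. The number of such roots is therefore
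$$O\big((N+L)\Lambda^{128}L/n^{5/3}\big).$$
Since $L/n^{5/3}=v^{5/3}L^{-2/3}$, the proposition follows. ∎

## Appendix E: Proof of Proposition 5

Both of our coding schemes use the following lemma.

**Lemma 5.** Let the encoder send bit $B_i$ by holding $\lambda=\alpha_{B_i}$ during the block $[iP,(i+1)P)$. Suppose that, for each $t$, the decoder forms a guess from the output up to time $t+O(P)$. Suppose that the guess equals $B_i$ whenever $t-t_0$ lies in the middle half of block $i$ and $t$ is not *bad*; here $t_0\ge0$ is a fixed delay. If the bad times in $[0,T]$ have measure at most $T/40$ with probability tending to one, uniformly over bit sequences, then $C_L\ge c/P$.

*Proof.* Take a majority vote over the middle half of each block. An error requires bad time of measure at least $P/4$, so at most a fraction $1/10+o(1)$ of the bits are wrong. Binary codes of positive rate and relative distance $1/4$ exist by the Gilbert–Varshamov bound, and they correct these errors. ∎

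### 1) The scheme

With $n,d$ as in Appendix C, let
$$\delta=\Lambda^3n^{-1/3}\le v/\Lambda,\qquad \alpha_0=a,\qquad\alpha_1=a+\delta.$$
Let $s_0$ be the even integer nearest to $\Lambda^3n^{2/3}/v$. Then $s_0=O(n/\Lambda)$ and $vs_0=\Theta(\Lambda d)$. We take $t_0=L/v$ and $P=K_0s_0$, with $K_0$ a large constant.

Indices $0$ and $1$ refer to the $\alpha_0$- and $\alpha_1$-systems, and $\chi_i=\chi(\alpha_i)$. Without an index, $u,\ell,s_*$ refer to $\alpha_1$. Note that $|L/u_0-L/u_1|=O(s_0)$, and that $\omega^1\le\omega\le\omega^0$ away from level $L$.

At time $t$, the decoder takes the first output vertex $(\tau,L)$ with $H(\tau,L)>t$. The time $t$ is bad if $\tau$ is irregular. We show that otherwise, if $t-t_0$ is in the middle half of a block carrying bit $i$,
$$H(\tau+s_0,L)-H(\tau,L)=\frac{s_0}{2\chi_i}+O(\Lambda^5n^{1/3}).\tag{7}$$
The two possible main terms differ by at least $cs_0v\delta\ge c\Lambda^6n^{1/3}$, so a threshold test recovers the bit.

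The gap $H(\tau,L)-H(\tau-2,L)$ is at most $K$ times the sum of all $E(z)$ in the last $L+2$ slices. This bound has second moment $O(L^4)$, and only $O(T)$ stages are reached by time $T$, with probability tending to one. By the Cauchy–Schwarz inequality and the law of large numbers, the bad times occupy a fraction $O(L^{-48})$ of $[0,T]$. So (7) and Lemma 5 give $C_L\ge c/s_0$, which is the proposition.

### 2) Influence of the exit

Let $L_1=L-2d$.

**Lemma 6.** Let $\tau$ be regular, and let $z$ have stage within $n$ of $\tau$.

(a) If $z$ has level $L_1$, then $\gamma_z$ is weakly below $\gamma^1_z$ at all stages from $\tau-W/2$ onward.

(b) If $z$ has level $L$ and $z^-=z-(0,2d)$, then $H(z)-H(z^-)\le\ell(0,2d)+O(\Lambda\sqrt d)$.

*Proof.* Let $\pi$ be a path of length at most $s_*$ that avoids level $0$ after its first vertex. Cut it at its first and last visits to level $L$. This gives at most three pieces, with increments $(s_k,x_k)$. Put $D=\sum_k|x_k-us_k|$. We claim that
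$$\omega(\pi)\le\sum_k\ell(s_k,x_k)-cD^2/n+O(\Lambda\sqrt{D+d}).\tag{8}$$

For the interior pieces this is Lemma 2(b). For the middle piece, apply Lemma 1 with $\alpha=\min\{\mu,1/2\}$ and $\rho=(\alpha+\alpha_1)/2$. Since $\alpha-\alpha_1\ge cv$, its weight is at most $\ell(s_2,0)-cv^2s_2+O(\Lambda/v)$. Moreover $us_2\le3vn$, so $v^2s_2\ge c(us_2)^2/n$. This proves (8).

Now let $p$ and $p'$ lie in one slice, with $p$ at most $2d$ levels above $p'$, and possibly $p=p'$. Suppose that $\gamma^1_{p'}$ avoids level $L$. Suppose also that $\gamma_p$ is strictly above $\gamma^1_{p'}$ between a common vertex $y$ and this slice, which is $s$ stages later. Let $\pi$ be the piece of $\gamma_p$ after $y$. Since $\omega\ge\omega^1$ on $\gamma^1_{p'}$,
$$H(p)-H(p')\le\omega(\pi)-\big(H^1(p')-H^1(y)\big).$$
If $s\le s_*$, then (8) and Lemma 2(a) give
$$H(p)-H(p')\le\ell(p-p')-cD^2/n+O(\Lambda\sqrt{D+d}).\tag{9}$$

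If $s>s_*$, cut both paths into stretches of length $s_*$ and a remainder. On a full stretch of $\pi$ we have $L\le D=O(L)$, so by (8) it loses at least $cvL$ relative to $\ell$. The remainder gains at most $O(\Lambda\sqrt L)$. By Lemma 2(a), $H^1$ loses only $O(\Lambda\sqrt L)$ on each stretch. Hence
$$H(p)-H(p')\le\ell(p-p')-cvL\lfloor s/s_*\rfloor.\tag{10}$$

Suppose instead that the paths stay apart from a stage after $\tau-W/2$ back to stage $\tau-W$. Then (10) holds with an extra term $O(L)$, which accounts for their different starting points in that slice. Its right side is then at most $-cv^2W\le-cL^4$. This is impossible, since $H$ oscillates by $O(L)$ on a slice. So a common vertex $y$ exists.

Part (b) follows from (9), (10) and (5), with $p=z$ and $p'=z^-$.

For (a), consider an excursion of $\gamma_z$ strictly above $\gamma^1_z$, and let $p=p'$ be its last vertex. By (9), (10) and (5), it has length at most $s_*$ and $D<d$. By Lemma 3(a), $p$ has level at most $L-d$. A visit to level $L$ would therefore force $D\ge d$. So the excursion of $\gamma_z$ is interior, which contradicts (6). ∎

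### 3) Locating the roots

Let $I$ be the set of vertices of level $L_1$ with stage in $[\tau-s_0,\tau+s_0]$. Let $z_0=(\tau-2s_0,L_1)$, and let $y$ be the root of $\gamma^1_{z_0}$. Fix $z\in I$.

By Lemma 3(a) and $us_0\ge d$, the path $\gamma_z^1$ is weakly below $z_0$ at stage $\tau-2s_0$. It is therefore weakly below $\gamma^1_{z_0}$ at earlier stages, and so it passes through $y$. By Lemma 6(a), so does $\gamma_z$.

The path $\gamma^0_z$ is also weakly below $\gamma^1_z$. Indeed, both avoid level $L$, and $\gamma_z^0$ returns regularly to level $0$, so (6) excludes an excursion of $\gamma^0_z$ above $\gamma^1_z$. Thus all three geodesics pass through $y$.

Let $y_z$ be the root of $\gamma_z^0$. By the preceding paragraph and Lemma 3(b), none of the three visits level $0$ after $y_z$. All three avoid level $L$ after $y$. By Lemma 3(a), both $y$ and $y_z$ have stage $\tau-L/u+O(s_0)$.

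We next convert stages into times. The piece of $\gamma_z^0$ after $y_z$ is interior. By Lemma 2, its weight is $\ell_0(z-y_z)+O(\Lambda\sqrt d)=L/v+O(s_0)$. The piece from $y$ to $y_z$ has length, and hence weight, $O(s_0)$. Since $\omega\le\omega^0$ on $\gamma_z$ after $y$,
$$H(z)-H(y)\le H^0(z)-H^0(y)\le L/v+O(s_0),\qquad H(z)-H(y_z)\ge L/v-O(s_0).$$
Together with $H(y)\le H(y_z)$, this gives
$$H(z)=H(y)+L/v+O(s_0),\qquad H(y_z)=H(y)+O(s_0).\tag{11}$$

Let $p$ be an output vertex with stage in $[\tau-2,\tau+s_0]$. Lemma 4, with $h=2d$ and $\rho=\alpha_1$, gives a path to $p$ from $p^\circ=p-(s_e,2d)$, where $s_e=O(d/v)=o(s_0)$. Both $p^\circ$ and $p^-=p-(0,2d)$ belong to $I$.

By Lemma 6(b), $H(p^\circ)\le H(p)\le H(p^-)+O(d)$. So the first estimate of (11) also holds for $p$. Since $H(\tau-2,L)\le t<H(\tau,L)$, we obtain $H(y)=t-t_0+O(s_0)$.

The waiting periods of the entry vertices after $y$, up to $y_z$, lie in $[H(y),H(y_z)]$. For large $K_0$, this interval is contained in the block carrying bit $i$. These entry weights therefore equal $E/\alpha_i$.

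Consequently $\omega$ and $\omega^i$ agree on both $\gamma_z$ and $\gamma_z^i$ after $y$. Each is a heaviest path from $y$ to $z$ for its own weights, so
$$H(z)-H(y)=H^i(z)-H^i(y)\qquad\text{for all }z\in I.\tag{12}$$

### 4) Proof of (7)

For $z,z'\in I$ with $z-z'=(s,0)$ and $s\ge0$, we have
$$H(z)-H(z')=\frac s{2\chi_i}+O(\Lambda^{5/2}n^{1/3}).\tag{13}$$
By (12), it suffices to check this for $H^i$. The lower bound is Lemma 2(a). For the upper bound, follow $\gamma^i_z$ back to the slice of $z'$, which it meets within $O(vs_0)$ levels of $z'$. Apply Lemma 2(b) to this piece and (4) within the slice.

For $p$ as above, Lemma 4 and (13) give
$$H(p)-H(p^-)\ge\ell(s_e,2d)-\frac{s_e}{2\chi_i}-O(\Lambda^3n^{1/3})\ge\ell(0,2d)-O(\Lambda^5n^{1/3}).$$
Here we used $s_e|\chi_i^{-1}-\chi_1^{-1}|=O(\delta d)$. With Lemma 6(b), this shows that $H(p)-H(p^-)=\ell(0,2d)+O(\Lambda^5n^{1/3})$.

Apply this at $p=(\tau,L)$ and $p=(\tau+s_0,L)$, subtract, and use (13). This proves (7) and the proposition. ∎

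## Appendix F: Proof of Proposition 6

### 1) A general scheme

Let $n_2\ge L$ be even, and cut the stages into slabs at the points $\sigma\in L+n_2\mathbb N$. For a constant $c_0=O(n_2)$, define $X_\sigma$ as follows. For each pair of vertices in slices $\sigma-n_2$ and $\sigma$, take the largest weight of a path at levels $0,\dots,L$ between them. Let $X_\sigma$ be the largest distance of these values from $c_0$, over all pairs and over the two entry weightings $E/a$ and $E/b$.

By (2), the same bound then holds for every encoder. Suppose that $\mathbb EX_\sigma^2\le\Gamma^2$, with $\Gamma=O(n_2)$. We show that
$$C_L\ge c\min\{1/n_2,\;n_2\Delta^2/\Gamma^2\}.\tag{14}$$

By (1), $H$ oscillates by at most $2X_\sigma$ on slice $\sigma$. Also,
$$H(\sigma,L)-H(\sigma-n_2,L)\le c_0+X_\sigma+2X_{\sigma-n_2}.\tag{15}$$
For $\alpha\in\{a,b\}$ and $q\ge2$, use the entry weights $E/\alpha$. Let $U^\alpha$ and $V^\alpha$ be the largest and smallest point-to-point passage weights between slices $\sigma$ and $\sigma+qn_2$. Then
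$$U^\alpha-V^\alpha\le2X_{\sigma+n_2}+2X_{\sigma+qn_2}.$$

Under concatenation, $U^\alpha$ is subadditive and $V^\alpha$ is superadditive. The law of large numbers therefore gives
$$\mathbb EV^\alpha\le\frac{qn_2}{2J(\alpha)}\le\mathbb EU^\alpha.$$
Resampling one slab changes $U^\alpha$ by at most the sum of the old and new values of $X$ for that slab. By the Efron–Stein inequality, $\operatorname{Var}U^\alpha\le2q\Gamma^2$. Hence
$$\Xi_\sigma=\max_{\alpha}\Big|U^\alpha-\frac{qn_2}{2J(\alpha)}\Big|+2\big(X_{\sigma-n_2}+X_\sigma+X_{\sigma+n_2}+X_{\sigma+qn_2}\big)$$
satisfies $\mathbb E\Xi_\sigma^2=O(q\Gamma^2)$. If the actual entry weights in these $q$ slabs equal $E/\alpha$, then
$$\Big|H(\sigma+qn_2,L)-H(\sigma,L)-\frac{qn_2}{2J(\alpha)}\Big|\le\Xi_\sigma.\tag{16}$$

Call $\sigma$ good if $\Xi_\sigma<qn_2\Delta/4$. Take $q=\lceil K_1(1+\Gamma^2/(n_2\Delta)^2)\rceil$. Then $\sigma$ fails to be good with probability $O(1/K_1)$.

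At time $t$, the decoder takes the first $\sigma$ with $H(\sigma,L)>t$, and applies a threshold test to the increment in (16). The time $t$ is bad if $\sigma$ is not good. For good $\sigma$, (15) and the bound on $\Xi_\sigma$ show that all entry waiting periods in the $q$ slabs lie within $O(qn_2)$ of $t$. So the test is correct whenever $t$ is in the middle half of a block of duration $P=Kqn_2$.

By (15), the Cauchy–Schwarz inequality and the law of large numbers, the fraction of bad time is $O(K_1^{-1/2})$. For large $K_1$, Lemma 5 with $t_0=0$ and inputs $a,b$ gives (14).

A Chernoff bound over paths shows that $c_0=0$ and $\Gamma=O(n_2)$ are always admissible. Taking $n_2=2L$ gives the first claim, because $\Delta=O(1)$.

### 2) The critical and saturated cable

Let $a\ge(1-v_*)/2$ and $\mu\ge1/2$. Let $n_2$ be the even integer nearest to $K_2L^{3/2}/\Lambda^2$, with $K_2$ large, and let $c_0=2n_2$. We show that $X_\sigma=O(\Lambda^{10}\sqrt L)$ when $\sigma$ is regular.

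*Lower bound.* By Lemma 4 with $\rho=1/2$, both endpoints can be joined to the middle level by paths of length at most $n_2/4$. Each loses $O(\Lambda^2\sqrt L)$ relative to twice its length. Join these paths by a free geodesic, which is interior because $\Lambda n_2^{2/3}=o(L)$. By (F1), the total weight is at least $2n_2-O(\Lambda^2\sqrt L)$.

*Upper bound.* Any path splits into an initial interior piece, a final interior piece, and an alternating sequence of two further kinds of piece. A *boundary piece* starts and ends on one boundary level and avoids the other. A *crossing* is an interior piece from one boundary level to the other.

By (F1), an interior piece with increment $(s,x)$ has weight at most $2s-x^2/(2s)+O(\Lambda\sqrt L)$. By Lemma 1, with $\alpha=(1-v_*)/2$ and $\rho=1/2-v_*$, a boundary piece has weight at most $2s+O(v_*^2s+\sqrt L)$.

Each crossing loses at least $L^2/(2n_2)\ge c\Lambda^2\sqrt L$. This exceeds the $O(\Lambda\sqrt L)$ additive errors of that crossing and of the next boundary piece. The total weight is therefore at most
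$$2n_2+O(v_*^2n_2+\Lambda\sqrt L)=2n_2+O(\Lambda^{10}\sqrt L).$$

An irregular stage has probability at most $L^{-100}$, and $\mathbb EX_\sigma^4=O(n_2^4)$. Hence $\Gamma=O(\Lambda^{10}\sqrt L)$ is admissible. Substituting in (14) gives the second claim. ∎
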